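\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}

\title[The identifiability threshold for profile mixtures]{The exact number of identifiable classes in a profile mixture model of protein evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

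\begin{abstract}
In a profile mixture model, the sites of a protein alignment fall into classes that share a metric tree and an exchangeability matrix, but have their own amino acid frequencies and rates. The parameters are known to be generically identifiable when there are at least 9 taxa and at most 73 classes. We determine exactly how many classes can be identified. For $n\ge3$ taxa and $m$ classes, the tree and all numerical parameters are generically identifiable if and only if $21m<20^n-171\binom n2-21n-166$. Three taxa therefore suffice for 345 classes, and four taxa for 7558. We obtain the corresponding threshold for every state space of size at least 20.
\end{abstract}

\maketitle

\section{Introduction}

Different positions in a protein tolerate different amino acids. The \emph{profile mixture} (PM) model accounts for this by placing each site of an alignment in one of $m$ unobserved classes. Each class has its own stationary distribution, or \emph{profile}, and its own rate, while the tree, its edge lengths and the exchangeabilities between amino acids are common to all classes. We ask for which $m$ the distribution of site patterns determines these parameters. When it does not, no amount of sequence data can recover them.

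Such models were proposed by \citet{LP04}, and by \citet{LGL08} with a fixed number of profiles. The exchangeabilities can now be estimated under the mixture \citep{Banos24}, so they too should be treated as unknown.

The closest earlier result is that of \citet{YAR}. For $\kappa=20$ states they proved generic identifiability when $m<74$ and the tree has at least 9 taxa, or has one of certain shapes on 7 or 8 taxa. Their proof combines Kruskal's theorem on 3-way tensors with exact computer calculations of ranks, and they suggested that more classes could be handled on larger trees. Kruskal's theorem also underlies the result of \citet{RS12} that general Markov mixtures on one $n$-taxon tree are generically identifiable when $m<\kappa^{\lceil n/4\rceil-1}$, and its analogues for equivariant models \citep{KS25}. Those results do not cover the PM model, whose classes are tied together by shared parameters. In the other direction, \citet{CFK12} bounded the number of identifiable classes in equivariant models by comparing the number of parameters with the dimension of the linear span of the mixtures.

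\medskip

Our main result, Theorem~\ref{thm:main}, is that for the PM model such a comparison gives the exact answer. For $\kappa\ge20$ and $n\ge3$, the model is generically identifiable if and only if
\begin{equation}\label{eq:main}
(\kappa+1)m+\binom\kappa2+2n-5\;<\;\kappa^n-(n-1)(\kappa-1)-\binom n2\binom{\kappa-1}2 .
\end{equation}
The left side counts parameters. The right side is the dimension of the space of tensors whose two-taxon marginals are symmetric. For amino acids on 9 taxa the limit of 73 classes rises to more than $2.4\times10^{10}$, and the requirement of 9 taxa falls to 3. The theorem also applies to codons, where $\kappa=61$.

Our proof uses neither Kruskal's theorem nor machine computation. It rests on the fact that the eigenvalues of the Markov matrices are exponentials. If two families of parameters give the same distributions, a transcendence theorem of \citet{Ax71} forces linear relations between their exponents. These relations restrict the tangent vectors enough that the classes can be recognized from those tangent vectors that have a flattening of rank one.

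Several ingredients come from earlier work. Treating the eigenvalues as free variables, and computing in an eigenbasis, follows the algebraic time-reversible models of \citet{AR06} and \citet{CHT24}. Rook coverings were used to bound dimensions of secant varieties by \citet{CGG02} and \citet{Dr08}, and we adapt a covering due to \citet{KaS69}. Deducing uniqueness from a tangent space computation at a special point is familiar from tensor decomposition \citep{CO12}. Ax's theorem has also been applied to a different question about mixtures, the finiteness of the number of modes of a Gaussian mixture \citep{AmR26}.

\smallskip

Section~\ref{sec:models} defines the model and explains the two sides of \eqref{eq:main}. Section~\ref{sec:alg} gives the form of Ax's theorem we need and some generic properties of rate matrices. Section~\ref{sec:PM} studies the tangent spaces of the model, and Section~\ref{sec:main} proves the main theorem.

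\section{Markov Models on Trees}\label{sec:models}

Throughout, $\kappa\ge20$ and $n\ge3$. Trees are unrooted, have leaf set $[n]=\{1,\dots,n\}$, and have no vertices of degree two. We write $E$ for the edge set and $e_j$ for the pendant edge at leaf $j$. For edge weights $\theta\in\CC^E$, let $\theta^{jj'}$ be the sum of the weights on the path between vertices $j$ and $j'$. The leaf-to-leaf sums determine $\theta$, by linear formulas, and for positive weights they determine the tree as well \citep{SS03}.

Let $R$ be a symmetric $\kappa\times\kappa$ matrix, whose diagonal we ignore. For $x\in\CC^\kappa$, let $Q(R,x)$ be the matrix with off-diagonal entries $R_{ab}x_b$ and zero row sums.

\begin{definition}
The parameters of the $m$-class \emph{PM model} on a tree $T$ are exchangeabilities $R$, edge lengths $t_e$, and, for each class $i\in[m]$, a weight $w_i$, a rate $r_i$ and a probability vector $\pi_i$. All are non-negative. Put $x_i=r_i\pi_i$ and $Q_i=Q(R,x_i)$. Let $P_i$ be the joint distribution at the leaves for the Markov model with distribution $\pi_i$ at an arbitrary root and matrices $\exp(t_eQ_i)$ on the edges. The parameter $p$ is mapped to the tensor
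\[
\Phi_T(p)=\sum_{i=1}^m w_iP_i\in(\RR^\kappa)^{\otimes n}.
\]
\end{definition}

We do not impose $\sum w_i=1$. This does not affect identifiability, since $\Phi_T$ is linear in the weights and $\sum w_i$ is the sum of its entries. For positive parameters we use $x_i$ as coordinates in place of $(r_i,\pi_i)$.

Two parameters on the same tree are \emph{equivalent} if they differ by a permutation of the classes and a rescaling $(R,t,r_i)\mapsto(\alpha R,\beta t,r_i/(\alpha\beta))$ with $\alpha,\beta>0$. Equivalent parameters give the same tensor.

\begin{definition}\label{def:id}
The $m$-class PM model on $n$ taxa is \emph{generically identifiable} if the following holds for every binary tree $T$ and all parameters $p$ on $T$ outside a set of measure zero. Whenever $\Phi_T(p)=\Phi_{T'}(p')$ for an $m$-class parameter $p'$ on a binary tree $T'$, we have $T'=T$ and $p'$ is equivalent to $p$.
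\end{definition}

The competing parameter $p'$ is arbitrary. It may have zero lengths or weights, so non-binary trees and smaller numbers of classes are among the competitors.

Up to rescaling, the parameter space on $T$ has dimension
\[
D_T(m)=(\kappa+1)m+\binom\kappa2+|E|-2,
\]
which for binary $T$ is the left side of \eqref{eq:main}. For a tensor $X$, write $X^{jj'}$ for its marginal on leaves $j,j'$, obtained by summing over the states at all other leaves.

\begin{lemma}\label{lem:L}
The image of $\Phi_T$ lies in the space $L$ of tensors all of whose marginals $X^{jj'}$ are symmetric matrices. This space has dimension
\[
N=\kappa^n-(n-1)(\kappa-1)-\binom n2\binom{\kappa-1}2 .
\]
\end{lemma}

\begin{proof}
The first claim is time-reversibility. For the second, take a basis $v_0,\dots,v_{\kappa-1}$ of $\RR^\kappa$ in which $v_0$ has entry sum 1 and the others have entry sum 0. Coordinates of tensors are then indexed by tuples of \emph{labels} $(k_1,\dots,k_n)$, and summing over leaf $j$ selects the coordinates with $k_j=0$. Membership in $L$ imposes two kinds of conditions. A coordinate with one nonzero label must not depend on which leaf carries that label, which is $(n-1)(\kappa-1)$ conditions. For each pair of leaves, the coordinates with nonzero labels at exactly that pair must form a symmetric matrix, which is $\binom{\kappa-1}2$ conditions.
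\end{proof}

\section{Algebraic Definitions and Lemmas}\label{sec:alg}

A property holds \emph{generically} on an irreducible variety if it holds outside a proper Zariski closed subset. We often use that the rank of a matrix of regular functions at any one point is at most its generic rank.

\subsection{Exponentials}

\begin{theorem}[{\citealp[Theorem 3]{Ax71}}]\label{thm:ax}
Let $y_1,\dots,y_M$ be holomorphic functions on a connected complex manifold $\Lambda$ that are linearly independent over $\QQ$ modulo constants. Then
\[
\operatorname{trdeg}_\CC\CC(y_1,\dots,y_M,e^{y_1},\dots,e^{y_M})\ge M+\operatorname{rank}(dy_1,\dots,dy_M).
\]
\end{theorem}

Adjoining a function that raises the rank of the differentials also raises the transcendence degree. So if $\Lambda$ is a submanifold of an affine space, with the $y_\nu$ and $e^{y_\nu}$ among the coordinates, then its Zariski closure satisfies
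\begin{equation}\label{eq:ax}
\dim\overline\Lambda\ge\dim\Lambda+M .
\end{equation}
The next lemma restates this in terms of tangent spaces.

\begin{lemma}\label{lem:ax}
Let $f:W\to\CC^s$ and $y:W\to\CC^M$ be holomorphic on a complex ball $W$, and let $\cR=\{q\in\QQ^M: q\cdot y\text{ is constant}\}$. Let $V\subseteq\CC^s\times\CC^M\times(\CC^*)^M$ be the Zariski closure of the image of $(f,y,z)$, where $z_\nu=e^{y_\nu}$. At the image of any point outside a proper analytic subset of $W$, the variety $V$ is smooth, and
\[
\omega(\delta f,\delta y,\delta z)=(\delta z_\nu/z_\nu-\delta y_\nu)_\nu
\]
maps its tangent space onto $\cR^\perp\subseteq\CC^M$.
\end{lemma}

\begin{proof}
The variety $V$ is irreducible because $W$ is connected. For integral $q\in\cR$, both $q\cdot y$ and $\prod z_\nu^{q_\nu}$ are constant on $V$, so $\omega$ takes values in $\cR^\perp$.

The smooth points of $V$ at which $\omega$ has its maximal rank $\varrho$ form a dense Zariski open set. Its complement pulls back to a proper analytic subset of $W$. Near the image of any other point of $W$, the map $\omega$ is the differential of $\log z-y$. So the equations $z=e^y$ locally define a connected submanifold $\Lambda\subseteq V$ of dimension $\dim V-\varrho$. Since $\Lambda$ contains the image of an open subset of $W$, every $q\in\QQ^M$ with $q\cdot y$ constant on $\Lambda$ lies in $\cR$. Applying \eqref{eq:ax} to a maximal independent subset of the $y_\nu$ gives $\dim V\ge\dim V-\varrho+\dim\cR^\perp$. Thus $\varrho\ge\dim\cR^\perp$.
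\end{proof}

\subsection{Rate matrices}

Let $\cQ_m$ be the variety of complex tuples $(R,x_1,\lambda_1,\dots,x_m,\lambda_m)$ such that each $x_i$ has nonzero entry sum and $Q(R,x_i)$ has the distinct eigenvalues $0,\lambda_{i1},\dots,\lambda_{i,\kappa-1}$.

\begin{lemma}\label{lem:irr}
The variety $\cQ_m$ is smooth and irreducible. Its points with $R$ and all $x_i$ positive are Zariski dense.
\end{lemma}

\begin{proof}
Forgetting the $\lambda_i$ makes $\cQ_m$ a finite unramified cover of a Zariski open subset of an affine space. Both claims follow if the monodromy is transitive on a fiber. Let the entries $R_{a\kappa}=\rho_a$, for $a<\kappa$, be distinct and nonzero, and let all other exchangeabilities vanish. When $x_\kappa=1$, the characteristic polynomial of $Q(R,x)$ is
\[
\lambda\prod_{a<\kappa}(\lambda+\rho_a)\Bigl(1+\sum_{a<\kappa}\frac{\rho_ax_a}{\lambda+\rho_a}\Bigr).
\]
As the other $x_a$ vary, the cofactor of $\lambda$ runs through all monic polynomials of degree $\kappa-1$. So loops in $x_i$ alone realize every permutation of the $\lambda_{ik}$, while fixing the eigenvalues of the other classes.
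\end{proof}

Consider one class, and drop its index. The spectral projectors $\Pi_0,\dots,\Pi_{\kappa-1}$ of $Q=Q(R,x)$, with $\Pi_0$ belonging to the eigenvalue 0, are regular functions on $\cQ_1$. So is $\pi=x/\sum_ax_a$. Write $\Pi_k=\phi_kv_k$, where the column $\phi_k$ and the row $v_k$ are eigenvectors with $v_k\phi_k=1$. Under a variation $\delta Q$, write $\delta v_k=\sum_lB_{kl}v_l$. Differentiating $v_kQ=\lambda_kv_k$ gives
\begin{equation}\label{eq:pert}
\delta\lambda_k=v_k\,\delta Q\,\phi_k,\qquad B_{kl}=\frac{v_k\,\delta Q\,\phi_l}{\lambda_k-\lambda_l}\quad(l\ne k).
\end{equation}

When $R$ is real and $x$ is positive, we take the $\phi_k$ orthonormal for $\langle f,g\rangle=\sum_a\pi_af(a)g(a)$, with $\phi_0=1$. Then $v_k(a)=\pi_a\phi_k(a)$. In particular $v_0=\pi$ and the other $v_k$ have entry sum zero, as in the proof of Lemma~\ref{lem:L}. Moreover
\begin{equation}\label{eq:frame}
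B_{k0}=0\ \text{ for all }k,\qquad \sum_kv_k\otimes v_k=\diag(\pi).
\end{equation}
Put
\[
C(k_1,\dots,k_n)=\sum_a\pi_a\phi_{k_1}(a)\cdots\phi_{k_n}(a),
\]
omitting trailing zero labels from the notation. Finally, fix the sets of labels $A=\{2,\dots,7\}$ and $A'=\{8,\dots,19\}$.

\begin{lemma}\label{lem:gen}
The following hold generically on $\cQ_1$.
\begin{enumerate}
\item[(a)] $C(k_1,\dots,k_n)\ne0$ whenever at least three labels are nonzero.
\item[(b)] If $k_3\ne0$, then every $2\times2$ minor of $\bigl(C(k,l,k_3,\dots,k_n)\bigr)_{k,l\ge1}$ is nonzero.
\item[(c)] For variations $\delta R=0$, $\delta x=h$, the map $h\mapsto\delta\lambda\in\CC^{\kappa-1}$ is onto. Hence $\cB=\{h:\delta\lambda_1=\dots=\delta\lambda_{\kappa-1}\}$ has dimension two. The linear map
\[
\cB\otimes\CC^A\to\CC^{A'},\qquad h\otimes f\mapsto\Bigl(\sum_{k\in A}f_kB_{kl}(h)\Bigr)_{l\in A'},
\]
is bijective.
\end{enumerate}
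\end{lemma}

\begin{proof}
Each condition is independent of the scaling of the eigenvectors and is Zariski open. By Lemma~\ref{lem:irr} it suffices to satisfy each at one point.

Take a positive $\pi$, an orthogonal matrix $O$ whose row 0 is $\sqrt\pi$, and distinct nonzero reals $\lambda_k$. With $\phi_k(a)=O_{ka}/\sqrt{\pi_a}$, the matrix $\sum_{k\ge1}\lambda_k\phi_kv_k$ equals $Q(R,\pi)$ for a real symmetric $R$. If $s\ge3$ of the labels are nonzero, then
\[
C(k_1,\dots,k_n)=\sum_a\pi_a^{1-s/2}\prod_{j:\,k_j\ne0}O_{k_ja}.
\]
Choose orthonormal $\alpha,\beta\in\RR^{\kappa-1}$ with nonzero entries and distinct ratios $\beta_k/\alpha_k$. Let $\pi_1\to0$ with the other $\pi_a$ bounded below, and let the first column of $O$ tend to $(0,\alpha)$. Then $\pi_1^{s/2-1}C\to\prod\alpha_{k_j}\neq0$, which proves (a). If instead $\pi_1=\pi_2\to0$ and the first two columns tend to $(0,\alpha)$ and $(0,\beta)$, the limit is $\prod\alpha_{k_j}+\prod\beta_{k_j}$. Its minor on rows $k,k'$ and columns $l,l'$ is a nonzero multiple of $(\alpha_k\beta_{k'}-\alpha_{k'}\beta_k)(\alpha_l\beta_{l'}-\alpha_{l'}\beta_l)$, which proves (b).

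For (c), write $\one_a$ for the unit vectors of $\CC^\kappa$ and take $x=\one_\kappa$. Let the entries $R_{a\kappa}=\rho_a$ be distinct and positive, let $R_{1a}=\sigma_a$ for $1<a<\kappa$, and let all other exchangeabilities vanish. For $k\ge1$ we have $\lambda_k=-\rho_k$, $v_k=\one_k-\one_\kappa$ and $\phi_k=\one_k$. By \eqref{eq:pert},
\[
\delta\lambda_1=-\rho_1(h_\kappa+h_1)-\sum_{1<l<\kappa}\sigma_lh_l,\qquad
\delta\lambda_l=-\rho_l(h_\kappa+h_l)-\sigma_lh_1\quad(l>1).
\]
For large $\rho_1$ this map is onto. If all $\delta\lambda_l$ equal $\mu$, then $h$ is determined by $(\mu,h_\kappa,h_1)$, and for $k\in A$, $l\in A'$,
\[
B_{kl}(h)=\frac{-\rho_lh_l}{\rho_l-\rho_k}=\frac{\mu+\rho_lh_\kappa+\sigma_lh_1}{\rho_l-\rho_k}.
\]
The equation $\delta\lambda_1=\mu$ confines $(\mu,h_\kappa,h_1)$ to a plane. As $\rho_1\to\infty$, this plane tends to the span of $(1,0,0)$ and $(0,1,-1)$. Choose $\rho_l-\sigma_l$ to be 0 for six labels $l\in A'$ and 1 for the other six. The matrix of the map in (c) then tends to
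$\left(\begin{smallmatrix}K_1&0\\K_2&K_2\end{smallmatrix}\right)$,
where $K_1$ and $K_2$ are $6\times6$ Cauchy matrices. This limit is invertible, so (c) holds for large $\rho_1$.
\end{proof}

\begin{lemma}\label{lem:profile}
Suppose $R$ and $x$ are positive and satisfy Lemma~\ref{lem:gen}(a). Then $\pi$ is the only positive probability vector $\pi'$ with $\sum_av_k(a)v_l(a)/\pi'_a=0$ for all distinct $k,l\ge1$. In particular, the lines spanned by $v_1,\dots,v_{\kappa-1}$ determine the profile.
\end{lemma}

\begin{proof}
Put $g(a)=\pi_a/\pi'_a$. Then $\langle g\phi_k,\phi_l\rangle=0$ for distinct $k,l\ge1$, so $g\phi_k=\alpha_k\phi_k+\beta_k$ for a scalar $\alpha_k$ and $\beta_k=\langle g,\phi_k\rangle$. Expanding $g\phi_k\phi_l$ in two ways gives
\[
(\alpha_k-\alpha_l)\phi_k\phi_l=\beta_l\phi_k-\beta_k\phi_l .
\]
Pair this with $\phi_{l'}$, where $l'\notin\{0,k,l\}$. Since $C(k,l,l')\ne0$, we get $\alpha_k=\alpha_l$, and hence $\beta_k=\beta_l=0$. So $g$ is orthogonal to every $\phi_k$ with $k\ge1$, and is constant.
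\end{proof}

\section{Algebraic Aspects of the Profile Mixture Model}\label{sec:PM}

\subsection{Free eigenvalues}

We now let the eigenvalues of the edge matrices vary independently of the rate matrix. For $z=(z_{ek})\in\CC^{E\times\{0,\dots,\kappa-1\}}$, let $F(Q,z)$ be the leaf tensor computed from the root vector $\pi$ and the edge matrices $\sum_kz_{ek}\Pi_k$. It does not depend on the root, and it is linear in the variables of each edge. Write $\partial_{ek}=z_{ek}\,\partial/\partial z_{ek}$.

The following facts, stated in the basis $v_{k_1}\otimes\dots\otimes v_{k_n}$, come directly from the definition. The coordinate $(k_1,\dots,k_n)$ of $F$, and of every $\partial_{ek}F$, vanishes if some $z_{e_jk_j}=0$. If $z_{ek}=1$ for all $k$ and all internal edges, those edges carry identity matrices, and
\begin{equation}\label{eq:star}
F=\sum_{k_1,\dots,k_n}C(k_1,\dots,k_n)\prod_jz_{e_jk_j}\;v_{k_1}\otimes\dots\otimes v_{k_n}.
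\end{equation}
Suppose instead that $z_{e0}=1$ for all $e$. Let $Z_k^{jj'}$ be the product of the $z_{ek}$ on the path from $j$ to $j'$, and let $o$ be the median vertex of leaves $1,2,3$. Then
\begin{equation}\label{eq:marg}
F^{jj'}=\sum_kZ^{jj'}_k\,v_k\otimes v_k,\qquad
F_{(k_1,k_2,k_3,0,\dots,0)}=C(k_1,k_2,k_3)\,Z^{o1}_{k_1}Z^{o2}_{k_2}Z^{o3}_{k_3}.
\end{equation}

\begin{definition}
Let $\cP$ be the irreducible variety whose points consist of a point of $\cQ_m$, a vector $t\in\CC^E$, and arrays $z_1,\dots,z_m$ as above. On $\cP$ put $F_i=F(Q_i,z_i)$ and $P=\sum_iF_i$. For an array $\eps=(\eps_{iek})$, indexed by classes, edges and labels $k\ge1$, put
\[
\partial_\eps P=\sum_{i,e,k}\eps_{iek}\,\partial_{ek}F_i .
\]
For a \emph{variation} $\xi=(\delta R,\delta t,(u_i,\delta x_i)_{i\in[m]})$, put
\[
J(\xi)=\sum_i\Bigl(u_iF_i+\delta_QF_i+\sum_{e}\sum_{k\ge1}(\lambda_{ik}\,\delta t_e+t_e\,\delta\lambda_{ik})\,\partial_{ek}F_i\Bigr),
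\]
where $\delta_QF_i$ is the derivative of $F_i$ in the direction $(\delta R,\delta x_i)$ with $z_i$ fixed.
\end{definition}

Let $p$ be a positive parameter for which each $Q_i$ has distinct eigenvalues, and order these. The \emph{exponents} of $p$ are the numbers $y_{iek}=t_e\lambda_{ik}$ for $k\ge1$. An \emph{exponential point over $p$} is a point of $\cP$ with the same $R,x_i,\lambda_i,t$ and with
\[
z_{ie0}=c_{ie},\qquad z_{iek}=c_{ie}\exp(y_{iek}),\qquad \prod_ec_{ie}=w_i .
\]
There $P=\Phi_T(p)$, and $J$ is the derivative of $\Phi_T$, with $u_i=\delta w_i/w_i$. Neither $J$ nor $\partial_\eps P$ depends on the choice of the $c_{ie}$.

\begin{lemma}\label{lem:dense}
On any ball of positive parameters with continuously ordered distinct eigenvalues, the exponents are linearly independent modulo constants. The exponential points over the ball are Zariski dense in $\cP$.
\end{lemma}

\begin{proof}
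By Lemma~\ref{lem:gen}(c), the $t_e$ and $\lambda_{ik}$ can be varied independently, which gives the first claim. Extend the exponents to a complex neighborhood. By \eqref{eq:ax}, the graph of $(e^{y_{iek}})$ is Zariski dense in the product of $\cQ_m\times\CC^E$ with the space of all arrays. The real part of the graph is dense as well, since a holomorphic function that vanishes on the real ball is zero. The free factors $c_{ie}$ supply the remaining coordinates of $\cP$.
\end{proof}

Thus $J$ and $\Phi_T$ have the same generic rank, which we call $d_T(m)$. Clearly $d_T(m)\le\min(D_T(m),N)$. Note also that permuting the classes, or the nonzero labels within one class, is an automorphism of $\cP$. It preserves $P$ and $\im J$, and it permutes the tensors $\partial_{ek}F_i$.

The next lemma shows that two-leaf marginals detect the variations of a single class.

\begin{lemma}\label{lem:marg}
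Let $R$ and $x$ be positive. Let $z_{e0}=1$ for all $e$, and let the other $z_{ek}$ be nonzero, with the numbers $Z^{23}_k$ distinct. Suppose
\[
X=uF+\delta_QF+\sum_e\sum_{k\ge1}\theta_{ek}\partial_{ek}F
\]
has $X^{23}=0$. Then $u=0$, all $\delta v_k=0$, $\delta_QF=0$, and for all leaves $j\ne j'$,
\begin{equation}\label{eq:theta}
X^{jj'}=\sum_{k\ge1}\theta^{jj'}_kZ^{jj'}_k\,v_k\otimes v_k .
\end{equation}
If also $\delta\lambda=0$ and $\delta R_{12}=0$, then $\delta R=0$ and $\delta x=0$.
\end{lemma}

\begin{proof}
Differentiate \eqref{eq:marg} and use $B_{k0}=0$. The $(0,0)$ coordinate of $X^{23}$ is $u$, and its $(0,l)$ coordinate is $B_{0l}$ for $l\ge1$. So $u=0$ and $\delta\pi=0$, and \eqref{eq:frame} then makes $B$ antisymmetric. For $k\ne l$ the $(k,l)$ coordinate is now $(Z^{23}_k-Z^{23}_l)B_{kl}$, so $B=0$. Since $F$ depends on $Q$ only through the $v_k$, we get $\delta_QF=0$, and \eqref{eq:theta} follows.

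If $\delta\lambda=0$ as well, then $\delta Q=0$. From $\delta\pi=0$ we have $\delta x=cx$ for a scalar $c$, so $\delta R=-cR$. Then $\delta R_{12}=0$ forces $c=0$.
\end{proof}

\subsection{Rank propositions}

The first proposition says that if the tangent spaces of the model are smaller than $L$, they cannot contain all the directions $\partial_\eps P$.

\begin{prop}\label{prop:span}
Suppose $d_T(m)<N$. Let $\cE$ be the vector space of constant arrays $\eps$ such that $\partial_\eps P\in\im J$ generically on $\cP$. Then there is a nonzero $\tau\in\CC^E$ such that
\[
\sum_e\tau_e(\eps_{iek}-\eps_{iel})=0\qquad\text{for all }\eps\in\cE,\ i\in[m]\text{ and }k,l\ge1 .
\]
\end{prop}

\begin{proof}
The space $\cE^\perp$ is invariant under permutations of the classes, and of the labels within a class. Suppose some $q\in\cE^\perp$ has $q_{iek}\neq q_{iel}$ for some $i,e,k,l$. Subtract from $q$ its image under the transposition of $k$ and $l$ in class $i$, and apply all permutations to the result. This gives the conclusion, with $\tau_e=q_{iek}-q_{iel}$.

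Suppose there is no such $q$. Then generically $\im J$ contains each of the spaces
\[
U_i=\operatorname{span}\{F_i,\ (\partial_{ek}-\partial_{el})F_i: e\in E,\ k,l\ge1\}.
\]
Let $J_1$ be the term of $J$ with $i=1$. For $s\ge1$, let $g(s)$ be the generic dimension of $\im J_1+U_1+\dots+U_s$ when there are $s$ classes. Multiplying $z_{ie_1}$ by a nonzero scalar, for every $i\ge2$, leaves the $U_i$ unchanged, and $J\to J_1$ as the scalar tends to zero. Hence $g(m)\le d_T(m)$. We obtain a contradiction by proving
\begin{equation}\label{eq:g}
g(s)\ge\min(N,\,D_T(s)+1)\qquad\text{for all }s\ge1 .
\end{equation}

\emph{One class.} Consider triples $(u,(\delta R,\delta x),\theta)$ with $\delta R_{12}=0$, $\delta\lambda=0$, and $\sum_k\theta_{ek}=0$ for each $e$. The tensor $X$ of Lemma~\ref{lem:marg} lies in $\im J_1+U_1$, and by that lemma it vanishes only for the zero triple. So
\[
g(1)\ge1+\binom\kappa2+|E|(\kappa-2)>D_T(1).
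\]

\emph{Filling $L$.} We claim that $g(m_0)\ge N$ for
\[
m_0=1+\kappa^{n-3}\bigl(\lceil\kappa^2/2\rceil+3\kappa\bigr)+\kappa\binom n2 .
\]
For each class and each leaf $j$, choose an \emph{omitted label} $l_j\ge1$ and restrict to $z_{e_jl_j}=0$. Where the remaining variables are nonzero, the space $U$ of that class contains $\partial F/\partial z_{e_jk}$ for every $k\ne l_j$. For $k=0$ this uses $F=\sum_k\partial_{e_jk}F$. By semicontinuity of rank, it suffices to make these partial derivatives span $L$ at some point where the omitted variables vanish. We use a generic positive $R$, and set $z_{ek}=1$ on all internal edges.

We first span the space $L_0$ of tensors whose two-leaf marginals all vanish, using classes with a common generic positive $x$. A basis of $L_0$ is given by the \emph{cells} $(k_1,\dots,k_n)$ with at least three nonzero labels. Center a class at a cell by letting $z_{e_j}$ be the indicator of $k_j$. By \eqref{eq:star} and Lemma~\ref{lem:gen}(a), the class supplies every basis cell of $L_0$ on the $n$ coordinate lines through its center, except one on each line. The exception on line $j$ has the label $l_j$, which we may choose freely outside $\{0,k_j\}$.

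Fix $k_4,\dots,k_n$, and cover the cube of triples $(k_1,k_2,k_3)$ as follows. Split the labels into sets $I,I'$ of sizes $\lfloor\kappa/2\rfloor$ and $\lceil\kappa/2\rceil$, and fix nonzero labels $l\in I$ and $l'\in I'$. Place centers at the triples of a Latin square on $I$, omitting $l'$, and at the triples of a Latin square on $I'$, omitting $l$. This uses $\lceil\kappa^2/2\rceil$ classes. Every triple has two entries in the same half, and so lies on a line through a center. A triple can be missed only if it has two entries in $I$ and third entry $l'$, or two entries in $I'$ and third entry $l$. These triples form three copies of $I^2$ and three of $(I')^2$. Covering them row by row, with the same omitted labels along the rows, takes $3\kappa$ more classes. Doing this for every $k_4,\dots,k_n$ spans $L_0$.

Next, use $\kappa$ classes for each pair of leaves $j,j'$. Let $z_{e_{j'}}$ be the all-ones vector, and on every other pendant edge let $z$ be the indicator of label 0. Then $\partial F/\partial z_{e_jk}$ is $v_k\otimes v_k$ at leaves $j,j'$, tensored with $\pi$ at all other leaves. For $k\ge1$, its only nonzero two-leaf marginal is the one on $j,j'$. Take $x$ near $\one_a$ in the $a$th of these classes. The lines of its $v_k$ with $k\ge1$ are then near those of the vectors $\one_b-\one_a$ with $b\ne a$. Omit the label corresponding to $b=a+1\pmod\kappa$. Every unordered pair $\{a,b\}$ still occurs, so the matrices $v_k\otimes v_k$ obtained span the symmetric matrices with zero row sums. For $k=0$ we obtain tensors $\pi^{\otimes n}$, and these profiles $\pi$ span $\CC^\kappa$. Subtracting a combination of the $\pi^{\otimes n}$ from an element of $L$ removes its one-leaf marginals, and the other tensors then remove its two-leaf marginals. This proves the claim.

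\emph{Interpolation.} For $\kappa\ge20$ we have
\[
(\kappa+1)\kappa^{n-3}\bigl(\lceil\kappa^2/2\rceil+3\kappa\bigr)<0.69\,\kappa^n .
\]
Since $|E|\le2n-3$, the remaining terms of $D_T(m_0)+\kappa^n-N$ add up to at most
\[
\binom n2\frac{3\kappa^2-\kappa+2}2+\binom\kappa2+n(\kappa+1)-3\;\le\;2\kappa^2\binom n2\;\le\;0.3\,\kappa^n .
\]
So $D_T(m_0)<N\le g(m_0)$. The increment $g(s+1)-g(s)$ is the generic dimension of $U_{s+1}$ modulo the preceding spaces. As classes $2,3,\dots$ are interchangeable, the increments do not increase, and $g$ is concave. It exceeds the affine function $D_T$ at $1$ and at $m_0$, and hence between them. For $s\ge m_0$ we have $g(s)\ge N$. This proves \eqref{eq:g}.
\end{proof}

Call a variation \emph{admissible} if $\delta R_{12}=0$ and, for each class $i$, the numbers $\delta\lambda_{ik}$ have a common value $\mu_i$ for all $k\ge1$. Once a leaf $j$ is fixed, $v\otimes G$ denotes a tensor with the vector $v$ at leaf $j$ and an arbitrary tensor $G$ on the other leaves. For example,
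\[
Y^j_{ik}:=\partial_{e_jk}F_i\qquad(k\ge1)
\]
has the form $v_{ik}\otimes G$. The second proposition characterizes the $Y^j_{ik}$ by this form.

\begin{prop}\label{prop:rankone}
Let $m\le\kappa^{n-1}$ and fix a leaf $j$. Below, $v$ ranges over vectors with entry sum zero.
\begin{enumerate}
\item Generically on $\cP$, if $\xi$ is admissible and $J(\xi)=v\otimes G+v_{ik}\otimes G'$ for some $i$ and some $k\ge1$, then $\xi=0$.
\item Let $\eps$ be a constant array whose support is not contained in a single position of the form $(i,e_j,k)$. Generically on $\cP$, no admissible $\xi$ satisfies $J(\xi)+\partial_\eps P=v\otimes G$.
\end{enumerate}
\end{prop}

\begin{proof}
Number the leaves so that $j=1$ and the path from 2 to 3 passes through the neighbor $o$ of leaf 1. View tensors as matrices whose rows are indexed by leaf 1. By symmetry, we may take $(i,k)=(1,1)$ in (1). In (2), we may permute classes and labels so that one of the following holds:
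\begin{enumerate}
\item[(I)] $\eps_{1e1}\ne0$ for some $e$, and the part $\eps_1$ of $\eps$ belonging to class 1 is not supported on $(e_1,1)$ alone;
\item[(II)] $\eps_1$ and $\eps_2$ are nonzero, and are supported on $(e_1,1)$ and $(e_1,2)$ respectively.
\end{enumerate}

Put $X=J(\xi)+\gamma\,\partial_\eps P$ with $\xi$ admissible, and require the sum of $X$ over leaf 1 to vanish. For (1), require also that $\gamma=0$ and that $v_{11}$ and the columns of $X$ span a space of dimension at most two. For (2), require instead that $X$ have rank at most one. These conditions are Zariski closed, and are homogeneous in $(\xi,\gamma)$. Since projective space is complete, the points of $\cP$ that admit a solution $(\xi,\gamma)\ne0$ form a Zariski closed set. It therefore suffices to find one point that admits none.

\emph{The point.} Give all classes the same $x$ and $\lambda$, with $R$ and $x$ positive and generic, and let $t$ be generic. We use coordinates in the common basis $v_0,\dots,v_{\kappa-1}$, so row 0 of $X$ vanishes. Choose $z_1$ as in Lemma~\ref{lem:marg}.

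Among the columns $(k_2,\dots,k_n)$ with $k_2,k_3\ge3$, form disjoint pairs whose members differ only in $k_2$. Combine each pair with the row sets $\{2,3\}$, $\{4,5\}$ and $\{6,7\}$. This gives
\[
3\lfloor(\kappa-3)/2\rfloor(\kappa-3)\kappa^{n-3}\ge\kappa^{n-1}
\]
disjoint $2\times2$ blocks. Give each class $i\ge2$ its own block, with class 2 in rows $\{2,3\}$. Let $z_i$ be 1 on internal edges, and on each pendant edge let it be the indicator of the labels of the block at that leaf. By \eqref{eq:star} and Lemma~\ref{lem:gen}(b), $F_i$ is supported on its block, where it is an invertible matrix $M_i$.

Write $X=\sum X_i$ according to class, and let $i\ge2$. All terms of $X_i$ other than $\delta_QF_i$ are supported on the block. By the product rule in \eqref{eq:star}, $\delta_QF_i$ is supported on cells obtained from the block by changing at most one label. No nonzero label changes to 0, because $B_{k0}=0$. So $X_i$ contributes nothing to any two-leaf marginal, and nothing to the cell $(2,1,2,0,\dots,0)$.

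\emph{The shared parameters.} Since row 0 vanishes, $X_1^{jj'}=X^{jj'}=0$ for all $j,j'\ne1$. Lemma~\ref{lem:marg} gives $u_1=0$ and
\[
X_1=\sum_{e}\sum_{k\ge1}\theta_{ek}\,\partial_{ek}F_1,\qquad \theta_{ek}=\lambda_k\,\delta t_e+\mu_1t_e+\gamma\eps_{1ek}.
\]
By \eqref{eq:theta},
\begin{equation}\label{eq:paths}
\theta^{jj'}_k=0\ \text{ if }j,j'\ne1,\qquad\text{and $v_k$ is in the column space of $X$ if }\theta^{1j}_k\ne0 .
\end{equation}
The column space has dimension at most two. So $\theta_{ek}=0$ for all $e$ and all $k$ in some set $S$ of $\kappa-3$ nonzero labels. There are finitely many possible $S$, and $\eps$ is fixed. Hence for generic $\lambda$ the vector $(\lambda_k)_{k\in S}$ is not in the span of $(1)_{k\in S}$ and $(\eps_{1ek})_{k\in S}$, for any $e$. This forces $\delta t=0$. Likewise a generic $t$ is not a multiple of any $(\eps_{1ek})_{e\in E}$, which forces $\mu_1=0$. The last part of Lemma~\ref{lem:marg} now gives $\delta R=0$ and $\delta x_1=0$. Therefore $\theta=\gamma\eps_1$, and $h_i:=\delta x_i$ lies in $\cB$ for every $i$.

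\emph{The other profiles.} We claim:
\begin{quote}
$(*)$ If $X_1$ vanishes on the rows $A'$, and these rows of $X$ have rank at most one, then all $h_i$ and $\mu_i$ vanish.
\end{quote}
Fix one of the chosen pairs of columns. On these columns and the rows $A'$, the only contributions come from changing the label at leaf 1 in the at most three classes that use this pair. This submatrix of $X$ has a nonzero null vector $f\in\CC^2$. So the map of Lemma~\ref{lem:gen}(c) sends $\sum_ih_i\otimes M_if$ to zero, the sum being over those classes. The vectors $M_if\in\CC^A$ are nonzero and have disjoint supports. Thus each $h_i=0$, and hence $\mu_i=0$.

\emph{The case $\gamma=0$.} Here $X_1=0$, and in both (1) and (2) the rows $k\ge2$ of $X$ have rank at most one. By $(*)$, $X=\sum_{i\ge2}u_iF_i$. Each block $u_iM_i$ has rank at most one, so $u_i=0$. Thus $\xi=0$. This proves (1), and allows us to take $\gamma=1$ in (2).

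\emph{The case $\gamma=1$.} In both (I) and (II), some leaf-to-leaf sum $\theta_1^{jj'}$ is nonzero. Since $X$ has rank at most one, \eqref{eq:paths} shows that $X$ is supported on row 1 and that $\theta_{ek}=0$ for $k\ne1$. By \eqref{eq:marg} and Lemma~\ref{lem:gen}(a), the coordinate $(2,1,2,0,\dots,0)$ of $X$ is a nonzero multiple of $\theta_1^{o2}$. So $\theta_1^{o2}=0$, and $\theta_1^{23}=0$ gives $\theta_1^{o3}=0$. Every leaf $j\ne1$ is separated by $o$ from leaf 2 or from leaf 3, so $\theta_1^{oj}=0$ by \eqref{eq:paths}. Thus $(\theta_{e1})_e$ has the same leaf-to-leaf sums as its restriction to $e_1$, and so equals that restriction. This contradicts (I).

In case (II), $X_1$ is supported on row 1, so $(*)$ applies. On the block of class 2, the rows of $X$ are then the rows of $M_2$ multiplied by $u_2+\eps_{2e_12}$ and by $u_2$ respectively. Both rows vanish, which contradicts $\eps_{2e_12}\ne0$.
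\end{proof}

\section{Identifiability of Parameters for the Profile Mixture Model}\label{sec:main}

We first show that two analytic families of generic parameters can give the same distributions only if they are equivalent. This will yield both the dimension of the model and its identifiability.

\begin{prop}\label{prop:rigid}
Let $T,T'$ be trees on $[n]$, not necessarily binary. Suppose $m\le\kappa^{n-1}$ and $d_T(m)<N$. Let $p,p'$ be analytic submersions from a real analytic manifold $W$ to the spaces of positive $m$-class parameters on $T$ and $T'$, with $\Phi_T\circ p=\Phi_{T'}\circ p'$. Then $T=T'$, and $p$ and $p'$ are equivalent at every point of $W$.
\end{prop}

\begin{proof}
Equivalence is a closed relation, so it suffices to prove the conclusion at some point of each nonempty open subset of $W$. We may therefore shrink $W$ whenever convenient. Since $p$ and $p'$ are submersions, Lemma~\ref{lem:dense} lets us assume any finite number of generic properties for each of them. Primes mark the objects belonging to $p'$.

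In particular, take $W$ to be a ball on which the eigenvalues of each class are distinct and analytic, and Lemma~\ref{lem:gen} holds for each class. By Lemma~\ref{lem:gen}(c) and the symmetry of the labels, the line of $v_k$ varies with $x$ when $R$ is fixed, for each $k\ge1$. So we may also assume that the lines of the $v_{ik}$, for $i\in[m]$ and $k\ge1$, are pairwise distinct, and likewise for the $v'_{ik}$.

\smallskip
\emph{Step 1: Applying Ax's theorem.} Extend all functions to a complex ball. Apply Lemma~\ref{lem:ax} with $f=(p,\lambda,p',\lambda')$ and the combined list of exponents $(y,y')$. Let $H$ be the projection of the relation space $\cR$ to the unprimed coordinates.

The equation $\Phi_T(p)=\Phi_{T'}(p')$ is a rational identity in $f$, $e^y$ and $e^{y'}$, so it holds on the Zariski closure $V$. Given $(\eps,\eps')\in\cR^\perp$, take a tangent vector to $V$ that $\omega$ sends to $(\eps,\eps')$, and let $\xi,\xi'$ be its variations of $p,p'$. Tangent vectors coming from $W$ lie in $\ker\omega$, and $p'$ is a submersion. After subtracting such a vector we may assume $\xi'=0$. Differentiating the identity, and the linear relations in $\cR$, gives
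\begin{equation}\label{eq:transfer}
J(\xi)+\partial_\eps P=\partial_{\eps'}P',\qquad q\cdot\delta y=0\quad\text{for all }q\in H .
\end{equation}

If $\eps\in H^\perp$, then $(\eps,0)\in\cR^\perp$, so $\partial_\eps P\in\im J$ over an open set of parameters. By Lemma~\ref{lem:dense}, the matrix $(J,\partial_\eps P)$ has rank at most $d_T(m)$ throughout $\cP$, so $\eps\in\cE$. Hence $\cE^\perp$ lies in the complex span of $H$. Take $\tau$ from Proposition~\ref{prop:span}, and assume $\tau\cdot t\ne0$ on $W$. Then every $\xi$ in \eqref{eq:transfer} satisfies
\[
\delta\bigl((\tau\cdot t)(\lambda_{ik}-\lambda_{il})\bigr)=0\qquad\text{for all }i\text{ and all }k,l\ge1 .
\]
Adding infinitesimal rescalings to $\xi$ changes neither $J(\xi)$ nor $\delta y$. Using them, we arrange that $\tau\cdot\delta t=0$ and $\delta R_{12}=0$. So $\xi$ in \eqref{eq:transfer} can always be taken admissible.

\smallskip
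\emph{Step 2: Matching eigenvectors.} The exponents $y'$ are linearly independent modulo constants. So every $\eps'$ occurs in some pair $(\eps,\eps')\in\cR^\perp$. Fix a leaf $j$ and a primed index $(i',k')$, and let $\eps'$ be the unit array with $\partial_{\eps'}P'=Y'^j_{i'k'}$. This tensor is nonzero and has the form $v'_{i'k'}\otimes G$. The array $\eps$ is constant on $W$, so \eqref{eq:transfer} and Proposition~\ref{prop:rankone}(2) show that $\partial_\eps P=\gamma_jY^j_{ik}$ for some index $(i,k)$ and constant $\gamma_j$. Proposition~\ref{prop:rankone}(1) then gives $\xi=0$. Thus
\begin{equation}\label{eq:match}
Y'^j_{i'k'}=\gamma_jY^j_{ik}.
\end{equation}
In particular $v'_{i'k'}=c\,v_{ik}$ for a nonzero function $c$ on $W$. Because the lines on each side are distinct, $(i,k)$ does not depend on $j$, and $(i',k')\mapsto(i,k)$ is a bijection.

\smallskip
\emph{Step 3: Matching eigenvalues.} By \eqref{eq:marg}, the marginal of \eqref{eq:match} on leaves $j,j'$ gives
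\begin{equation}\label{eq:pair}
c^2w'_{i'}\exp\bigl(t'^{jj'}\lambda'_{i'k'}\bigr)=\gamma_j\,w_i\exp\bigl(t^{jj'}\lambda_{ik}\bigr).
\end{equation}
Exchanging $j$ and $j'$ shows that $\gamma_j=\gamma$ does not depend on $j$. So $t'^{jj'}\lambda'_{i'k'}-t^{jj'}\lambda_{ik}$ does not depend on the pair of leaves. We may assume $t^{12}\ne t^{13}$, and then
\[
\frac{\lambda_{ik}}{\lambda'_{i'k'}}=\frac{t'^{12}-t'^{13}}{t^{12}-t^{13}}
\]
for all matched indices. This common ratio is positive, since the eigenvalues are negative. Multiply the primed rates by it and divide the primed lengths by it, which leaves the tensors $Y'$ unchanged. Now matched eigenvalues are equal, and $t'^{jj'}=t^{jj'}+\Delta$ for a function $\Delta$ on $W$. Equation \eqref{eq:pair} becomes
\begin{equation}\label{eq:weights}
c^2w'_{i'}\exp(\Delta\lambda_{ik})=\gamma w_i .
\end{equation}

\smallskip
\emph{Step 4: Matching classes.} Fix a class $i_0$. Since $p$ is a submersion, there is a curve in $W$ along which $\log w_{i_0}$ increases at unit speed and all other unprimed parameters are constant. Along it the lines of all $v'_{i'k'}$ are constant. By Lemma~\ref{lem:profile}, so are the profiles $\pi'_{i'}$, and hence the normalized vectors $v'_{i'k'}$ and the factors $c$. The logarithmic derivative of \eqref{eq:weights} along the curve is
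\[
\dot w'_{i'}/w'_{i'}+\dot\Delta\,\lambda'_{i'k'}=\begin{cases}1&\text{if }i=i_0,\\0&\text{otherwise.}\end{cases}
\]
Fix $i'$ and vary $k'$. The $\lambda'_{i'k'}$ take $\kappa-1>2$ distinct values, while the right side takes at most two. So $\dot\Delta=0$ and the right side does not depend on $k'$. Thus the bijection sends classes to classes, and we renumber so that it is the identity. Lemma~\ref{lem:profile} gives $\pi'_i=\pi_i$. All left eigenvectors and eigenvalues now agree, so $Q'_i=Q_i$.

\smallskip
\emph{Step 5: The tree and the weights.} Work in the common eigenbasis of class $i$, and let $k,l\ge1$. By \eqref{eq:marg}, the coordinate $(k,l,l,0,\dots,0)$ of $Y^1_{ik}$ is
\[
w_i\,C(k,l,l)\exp\bigl(t^{o1}\lambda_{ik}+t^{23}\lambda_{il}\bigr)\ne0 .
\]
The ratio of the primed coordinate to this one is $\exp(\Delta\lambda_{il})$ times a factor independent of $l$. By \eqref{eq:match} the ratio does not depend on $l$, so $\Delta=0$. The leaf-to-leaf distances therefore agree, and $T'=T$ and $t'=t$. From $Q'_i=Q_i$ and $\pi_i'=\pi_i$ we get $r'_iR'=r_iR$, so the rates and exchangeabilities agree up to rescaling. Finally, $P_i'=P_i$ and so $\sum_i(w_i-w'_i)P_i=0$. Proposition~\ref{prop:rankone}(1), applied to a variation of the weights alone, gives $w'=w$.
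\end{proof}

\begin{prop}\label{prop:dim}
For every tree $T$ and every $m\ge1$, we have $d_T(m)=\min(D_T(m),N)$.
\end{prop}

\begin{proof}
First let $m\le\kappa^{n-1}$, and suppose $d_T(m)<N$. Let $p_0$ be a positive parameter at which $\Phi_T$ has maximal rank. By the constant rank theorem, the pairs $(p,p')$ near $(p_0,p_0)$ with $\Phi_T(p)=\Phi_T(p')$ form an analytic manifold, and both projections are submersions. By Proposition~\ref{prop:rigid}, the fibers of $\Phi_T$ near $p_0$ consist of equivalent parameters. They thus have dimension two, and $d_T(m)=D_T(m)$.

This proves the formula for $m\le\kappa^{n-1}$. Since $D_T(\kappa^{n-1})>N$, it gives $d_T(\kappa^{n-1})=N$. Adding a class of small weight cannot lower the rank, so the formula holds for larger $m$ as well.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\kappa\ge20$, $n\ge3$ and $m\ge1$. The tree and the numerical parameters of the $m$-class PM model on $n$ taxa are generically identifiable, up to rescaling and permutation of the classes, if and only if
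\[
(\kappa+1)m+\binom\kappa2+2n-5\;<\;\kappa^n-(n-1)(\kappa-1)-\binom n2\binom{\kappa-1}2 .
\]
If the left side exceeds the right, then on every binary tree almost every parameter has the same distribution as a continuum of inequivalent ones. If the two sides are equal, then on some binary tree a set of parameters of positive measure gives distributions that also arise on a different binary tree.
\end{theorem}

\begin{proof}
Write $D$ for the left side. The right side is $N$.

\emph{Suppose $D<N$.} For a binary tree $T$, let $\Omega_T$ be the set of non-negative parameters $(R,t,w_i,r_i,\pi_i)$ with $\sum_{a<b}R_{ab}=\sum_et_e=1$. It is a polyhedron of dimension $D$, and $\Phi_T$ is analytic on its affine span. Every positive parameter is equivalent to an interior point. Every other parameter has the same image as a boundary point; if $R=0$ or $t=0$, use a point with all $r_i=0$.

By Proposition~\ref{prop:dim}, $\Phi_T$ is an immersion outside a null subset of $\Omega_T$. Let $K$ be the union, over all binary trees, of the images of these null sets and of the boundaries. The maps are locally Lipschitz, so $K$ has $D$-dimensional Hausdorff measure zero. Cover the rest of each $\Omega_T$ by countably many open balls on which $\Phi_T$ is an embedding. The preimage of $K$ in each ball is null.

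It remains to compare two such balls, for trees $T$ and $T'$. Their images $S$ and $S'$ are analytic submanifolds of $L$ of dimension $D$. Near a point of $S\cap S'$, the manifold $S'$ is the zero set of finitely many analytic functions. Restricting these to $S$, we see that near that point either $S\cap S'$ is null in $S$, or $S\subseteq S'$. In the second case $\Phi_{T'}^{-1}\circ\Phi_T$ is a local analytic diffeomorphism. Allowing independent rescalings on its two sides gives submersions $p,p'$ as in Proposition~\ref{prop:rigid}. So $T=T'$ and the two parameters are equivalent. Countably many neighborhoods cover $S\cap S'$, and therefore the parameters having an inequivalent competitor form a null set.

\emph{Suppose $D>N$.} Near almost every interior point of $\Omega_T$, the map $\Phi_T$ has constant rank $N$. Its fibers there have positive dimension, while each interior point of $\Omega_T$ is equivalent to only finitely many others.

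\emph{Suppose $D=N$.} For $n=3$ we would have
\[
N-D=\kappa^3-(\kappa-1)(2\kappa-1)-1-(\kappa+1)m\equiv-8\not\equiv0\pmod{\kappa+1},
\]
so $n\ge4$. Let $T_0$ be a tree with one vertex of degree four and all other internal vertices of degree three. Let $T_1,T_2,T_3$ be its binary resolutions. Normalize $R$ and the lengths of the edges of $T_0$ as above, and let $s$ be the length of the extra edge of $T_\nu$.

By Proposition~\ref{prop:dim}, $\Phi_{T_0}$ has generic rank $N-1$, which is the dimension of its normalized parameter space. Near a suitable positive parameter $q_0$, we can therefore choose analytic coordinates on $L$ in which $\Phi_{T_0}(q)=(q,0)$. Each $\Phi_{T_\nu}$ agrees with $\Phi_{T_0}$ at $s=0$ and has generic rank $N$. Hence
\[
\Phi_{T_\nu}(q,s)=\bigl(q+O(s),\ s^{k_\nu}\psi_\nu(q,s)\bigr),
\]
where $k_\nu\ge1$ and the analytic function $\psi_\nu(\cdot,0)$ is not identically zero. Move $q_0$ so that all three numbers $\psi_\nu(q_0,0)$ are nonzero. Replacing the last coordinate by $s|\psi_\nu|^{1/k_\nu}$ gives a local diffeomorphism at $(q_0,0)$. So the image under $\Phi_{T_\nu}$ of the region $s>0$ contains all points near $(q_0,0)$ on one side of the hypersurface $\{(q,0)\}$. Two of the three trees must cover the same side. Their images share a nonempty open set, whose preimage has positive measure.
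\end{proof}

Setting $\kappa=20$ gives the threshold for proteins.

\begin{cor}
For amino acid sequences on $n\ge3$ taxa, the $m$-class PM model is generically identifiable if and only if
\[
21m<20^n-171\binom n2-21n-166 .
\]
The largest such $m$ is $345$ for three taxa, $7558$ for four, $152{,}286$ for five, and $24{,}380{,}952{,}070$ for nine.
\end{cor}

The hypothesis $\kappa\ge20$ provides the labels needed in Lemma~\ref{lem:gen}(c) and the room needed for the counts in Propositions~\ref{prop:span} and~\ref{prop:rankone}. Our arguments do not determine the threshold for smaller state spaces, such as that of DNA. Also, as in \citet{YAR}, the exchangeabilities are generic, so the theorem does not decide identifiability at any one prescribed matrix $R$.

\end{document}
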